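# How many neighbors does the restricted Delaunay complex need? Sharp threshold and convergence rate for smooth supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw $n$ independent points in $\mathbb R^d$, $d\ge2$, from a density $f$ with compact support $S$. Let $K_n$ be the least $k$ for which the $k$-nearest neighbor restricted Delaunay complex contains the Delaunay complex restricted to $S$. Aaron bounded $K_n$ by a multiple of $\ln n$. When $\partial S$ is $C^1$ and $f$ is continuous and positive on $S$, we prove that $K_n/\ln n$ converges almost surely and we identify the limit, which depends only on $d$. It is set by the interior of $S$ for $d\le14$ and by the boundary for $d\ge15$. If moreover $f$ is Hölder and $d\le14$, then $K_n$ asymptotically follows an explicit discretized Gumbel law that depends on neither $f$ nor $S$. For boundaries of Hölder smoothness $\gamma\in(1,2]$, we also find the exact order of the volume error of the complex, for $k$ ranging from just above the threshold to $n^{(\gamma-1)/(d+\gamma-1)}$.

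**Key words:** Delaunay complex, nearest neighbors, support estimation, extreme values.

## 1 Introduction, notations and hypotheses

### 1.1 Introduction

Consider a sample $X=\{X_1,\dots,X_n\}$ from an unknown density $f$ on $\mathbb R^d$, whose support $S$ is to be recovered. A simplicial complex is a convenient estimator, because its volume and homology can be computed. Edelsbrunner and Shah [7] studied the complex $D_S(X)$ of the Delaunay simplices that have an empty circumscribed ball centered in $S$. They showed that it is homeomorphic to $S$ under their closed ball property. Since $D_S(X)$ depends on $S$, Aaron [1] proposed a substitute built from the data alone.

**Definition 1.** Two sample points are joined in the $k$-nearest neighbor graph if at least one of them is among the $k$ nearest neighbors of the other. The complex $D_k(X)$ consists of the Delaunay simplices all of whose edges belong to this graph. We put
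$$K_n=\min\{k: D_S(X)\subset D_k(X)\}.$$

Theorem 1 of [1] bounds $K_n$ from above. For a smooth boundary and a continuous density, its almost sure bound is $(2^{d+2}+2^{1+d/2})\ln n$, and its bound in probability is half of this. Theorem 2 of [1] bounds the volume error of $D_k(X)$ by a multiple of $(\ln n/n)^{1/d}$, and a remark there suggests that the best $k$ is logarithmic. (We refer throughout to the first version of that preprint.)

We know of no earlier determination of the asymptotics of $K_n$. The closest results concern metric extremes: those of Poisson–Delaunay and Poisson–Voronoi cells [5, 6], and the longest edge of the Gabriel graph and its relatives [12]. Competition between interior and boundary is familiar from coverage thresholds [10]. Our problem differs in that an edge is lost when one region is empty *and* two others are crowded, as in the connectivity problem for nearest neighbor graphs [4].

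For support estimation, smooth boundaries allow faster rates than that of [1]. This has been shown for the $r$-convex hull [11], whose expected error is $O(n^{-2/(d+1)})$ under a rolling ball condition [3], and for the local convex hull [2]. For boundaries of smoothness $\gamma$, the minimax rate is $n^{-\gamma/(d+\gamma-1)}$ [8, 9]. These results do not concern $D_k(X)$.

Section 2 contains our main result. For a smooth boundary and a continuous positive density, it replaces the bounds of [1] by the exact constant: in the plane $20$ becomes $3.29$, and in dimension three $37.7$ becomes $7.30$. For Hölder densities and $d\le14$ it also gives the asymptotic law of $K_n$. Section 3 shows, for boundaries of smoothness $\gamma\in(1,2]$, that a logarithmic $k$ above the threshold is suboptimal for the volume error, and that a power of $n$ yields the rate $n^{-\gamma/(d+\gamma-1)}$.

### 1.2 Hypotheses and notations

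Throughout, $d\ge2$, $\mu$ is the law of the $X_i$, $V$ is volume, $\mathcal B(x,r)$ is an open ball, $\theta_d=V(\mathcal B(0,1))$ and $\tau_n=(\ln n/n)^{1/d}$. The letter $C$ denotes positive constants, independent of $n$ and $k$, that may change from line to line. Each theorem says which of the following hypotheses it uses.

- **H1:** $S$ is compact, $0<f_0\le f\le f_1<\infty$ on $S$, and for some $\alpha>0$ we have $V(\mathcal B(x,r)\cap S)\ge\alpha\theta_dr^d$ for all $x\in S$ and all $r$ below a fixed bound.
- **H2:** $S$ is a compact $d$-dimensional submanifold with $C^1$ boundary, and $f$ is continuous and positive on $S$. This implies H1.
- **H3:** $S$ is a compact $d$-dimensional submanifold with $C^{1,\gamma-1}$ boundary, where $1<\gamma\le2$.

A *configuration* is a triple $g=(x,y,c)$ with $x\ne y$ and $|x-c|=|y-c|$. We write
$$L=|x-y|,\quad \rho=|x-c|,\quad B_c=\mathcal B(c,\rho),\quad B_x=\mathcal B(x,L),\quad B_y=\mathcal B(y,L).$$
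If $x,y$ are sample points and $B_c$ contains no sample point, then $B_c$ is a *witness* of the Delaunay edge $xy$. The edge is *$k$-missing* if each of $B_x,B_y$ contains at least $k$ sample points besides its center. The sample is almost surely in general position. Hence $K_n>k$ exactly when some $k$-missing edge has a witness centered in $S$.

We use the following standard comparison twice. An event has probability for the $n$-sample at most $C\sqrt n$ times its probability for a Poisson process of intensity $n\mu$.

## 2 The exact number of neighbors

For a configuration $g$ and $s_1,s_2\ge1$, define the function
$$\varphi=(1-\mathbf 1_{B_c})\,s_1^{\mathbf 1_{B_x}}s_2^{\mathbf 1_{B_y}}.$$
If $H$ is $\mathbb R^d$ or an open half-space, and $x,y,c\in H$, put
$$I(H,g)=\max\Big\{\ln(s_1s_2):\ s_1,s_2\ge1,\ \int_H(\varphi-1)\le0\Big\}.$$
Let $I_d$ and $J_d$ be the infima of $I(H,g)$ over $g$ for $\mathbb R^d$ and for a half-space respectively. Moving $g$ deep into the half-space shows that $J_d\le I_d$. Set
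$$\kappa_d=\max\Big(\frac1{I_d},\ \frac{d-1}{dJ_d}\Big).$$

Let $u=V(B_x\setminus B_y)/V(B_x)$, which depends only on $d$, and let $w=1-u-2^{-d}$. Let $s>1$ solve $ws^2+2us=1+u$. Put $b=us+ws^2$ and
$$C_d=\frac{\theta_{d-1}^{\,d}\ \pi^{d/2-1}\ s^{d+1/2}}{2^{(d^2+3)/2}\ d^{(d-1)/2}\ \theta_d^{\,d-1}\ (s-1)^2\ b^{d/2}\sqrt u}.$$

**Theorem 1.**

*(i) Assume H1 and let $p=\alpha f_0/(2^df_1)$. Almost surely,*
$$\limsup \frac{K_n}{\ln n}\le\frac1{-\ln(1-p)}.$$
*If $f$ is continuous on $S$, one may take $p=\alpha2^{-d}$.*

*(ii) Assume H2. Then $K_n/\ln n\to\kappa_d$ almost surely. Moreover $I_d=2\ln s$, and*
$$\kappa_d=\frac1{I_d}>\frac{d-1}{dJ_d}\quad\text{for } d\le14,\qquad \kappa_d=\frac{d-1}{dJ_d}>\frac1{I_d}\quad\text{for } d\ge15.$$

*(iii) Assume H2, that $f$ is Hölder continuous on $S$, and that $d\le14$. Then*
$$\sup_{k\in\mathbb N,\ k\ge1}\Big|P(K_n\le k)-\exp\big(-C_d\,n\,k^{d/2-1}s^{-2k}\big)\Big|\longrightarrow0.$$

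Point (i) needs no smoothness. Its constant is smaller than $1/p$, whereas the almost sure constant in [1] is larger than $2/p$. Point (iii) implies
$$K_n=\kappa_d\big(\ln n+(d/2-1)\ln\ln n\big)+O_P(1).$$
In the plane $u=1/3+\sqrt3/(2\pi)$, so $s\approx1.1641$ and $C_2\approx6.15$. In dimension three, $s$ solves $3s^2+22s=27$.

We now prove the theorem, starting with a routine estimate.

**Lemma 1.** *Assume H1 and fix $\kappa>0$. There are $0<a<A$ with the following property. Let $\kappa\ln n\le k=o(n)$, $r=a(k/n)^{1/d}$ and $R=A(k/n)^{1/d}$. With probability $1-O(n^{-3})$, every ball of radius $r$ contains fewer than $k$ sample points, and every ball of radius $R$ centered in $S$ contains more than $k$.*

*Proof.* Take an $r$-net of $S$ with $O(n)$ points. It suffices to control the balls of radii $3r$ and $R/2$ around these points. Their expected counts are at most $Ca^dk$ and at least $A^dk/C$ respectively. For $a$ small and $A$ large, Chernoff's inequalities bound each failure probability by $e^{-4k/\kappa}\le n^{-4}$. ∎

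In particular, for any large enough constant $A_0$, with probability $1-O(n^{-3})$,
$$\text{every witness centered in } S \text{ has radius at most } A_0\tau_n.\tag{1}$$

Next we evaluate the two rates. Given $g$, write $m=(x+y)/2$ and $c=m+L\xi/2$, where $\xi\perp y-x$. Put $\varrho=(1+|\xi|^2)^{1/2}$ and $t=\theta_dL^d$, so that $\rho=L\varrho/2$. For $s_1=s_2=\sigma$, define $\Lambda_\xi(\sigma)=t^{-1}\int_{\mathbb R^d}(\varphi-1)$.

When $\xi=0$ we have $B_c\subset B_x\cap B_y$, so
$$\Lambda_0(\sigma)=2u(\sigma-1)+w(\sigma^2-1)-2^{-d}.$$
Thus $\Lambda_0(s)=0$. This gives $2(u+w)(s-1)\le2^{-d}$, hence $s\le7/6$.

**Lemma 2.** (Interior rate) *For $1\le\sigma\le3/2$,*
$$\Lambda_\xi(\sigma)\le\Lambda_0(\sigma)-\tfrac34\,2^{-d}(\varrho^d-1).\tag{2}$$
*Moreover $I_d=2\ln s$ and, as $\xi\to0$,*
$$\Lambda_\xi(s)=-d\,2^{-d-1}s^2|\xi|^2+O(|\xi|^3).\tag{3}$$

*Proof.* Measure volumes in units of $t$. Put $v_0=2^{-d}$ and $v_c=V(B_c)=2^{-d}\varrho^d$. The only term of $\Lambda_\xi(\sigma)$ that depends on $\xi$ is $-\int_{B_c}\sigma^{\mathbf 1_{B_x}+\mathbf 1_{B_y}}$.

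The ball of diameter $L$ internally tangent to $B_c$ at $x$ lies in $B_x$. So $V(B_c\cap B_x)\ge v_0$, and likewise for $y$. It follows that $V(B_c\cap B_x\cap B_y)\ge2v_0-v_c$. The integral is therefore at least
$$v_c+2(\sigma-1)v_0+(\sigma-1)^2(2v_0-v_c)=\sigma^2v_0+\big(1-(\sigma-1)^2\big)(v_c-v_0).$$
This proves (2).

The function $\int_{\mathbb R^d}(\varphi-1)$ is convex and symmetric in $(\ln s_1,\ln s_2)$. We may thus take $s_1=s_2$ in the definition of $I(\mathbb R^d,g)$. By (2), this rate is smallest at $\xi=0$, where it equals $2\ln s$.

Finally, $B_c\setminus B_x$ lies in the shell $L\le|z-x|\le L\varrho$, within an angle $O(|\xi|)$ of the direction $c-x$. Its volume is $O(|\xi|^{d+1})$, and the same holds for $y$. So the integral at $\sigma=s$ equals $s^2v_c+O(|\xi|^3)$, which gives (3). ∎

Let $W_d=\int_0^1(1-z^2)^{(d-1)/2}dz$. For $h\ge0$, the fraction of the unit ball lying in $\{z_d>-h\}$ is
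$$F(h)=\frac12+\frac1{2W_d}\int_0^{\min(h,1)}(1-z^2)^{(d-1)/2}dz.$$
Put $m_d=\max_{h\ge0}2F(h)(1+4h^2)^{-d/2}$.

**Lemma 3.** (Boundary rate) *We have*
$$2^d-1\le \frac1{I_d}\le2^d-\frac12,\qquad 2^dm_d-1\le\frac1{J_d}\le2^dm_d+\frac12.\tag{4}$$
*The strict inequalities in Theorem 1(ii) hold.*

*Proof.* **First step: proof of (4).** Let $v_c,v_x,v_y,v_{xy}$ be the volumes within $H$ of $B_c$, $B_x\setminus B_c$, $B_y\setminus B_c$ and $(B_x\cap B_y)\setminus B_c$. Let $v=\min(v_x,v_y)$. The constraint defining $I(H,g)$ reads
$$v_x(s_1-1)+v_y(s_2-1)+v_{xy}(s_1-1)(s_2-1)\le v_c.$$
Hence $\ln(1+v_c/v)\le I(H,g)\le v_c/v$, and so
$$v/v_c\le1/I(H,g)\le v/v_c+1/2.$$
Taking $H=\mathbb R^d$ and $\xi=0$ gives the first half of (4).

Now let $H$ be a half-space. Normalize $\rho=1$ and write $L=2\cos\vartheta$ and $h=\frac12\tan\vartheta$, so that $L^d=2^d(1+4h^2)^{-d/2}$. Let $c$ have height $h_0>0$ above $\partial H$. Since $|m-c|=\sin\vartheta$, one of $x,y$ has height at most $h_0+\sin\vartheta$. Therefore
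$$v/v_c\le L^dF(h_0/L+h)/F(h_0).$$
If $L\le1$, this is at most $2\le 2^dm_d$. If $L\ge1$, it is at most $L^dF(h_0+h)/F(h_0)\le2L^dF(h)\le2^dm_d$, because $F$ is concave and nondecreasing on $[0,\infty)$.

Conversely, put both $x$ and $y$ at height $h_0+\sin\vartheta$ and let $h_0\downarrow0$. The limit of $v/v_c$ is at least $2L^dF(h)-1$. This proves (4).

**Second step: $d\le14$.** By (4), it suffices to show that
$$m_d<M_d:=\frac d{d-1}(1-2^{-d})-2^{-d-1}.$$
We use Wallis' inequalities $\pi/(2d+2)\le W_d^2\le\pi/(2d)$. We have $m_d\le\bar m:=\max_{h\ge0}(1+h/W_d)/(1+2dh^2)$, and the vanishing of a discriminant gives
$$\bar m(\bar m-1)=\frac1{8dW_d^2}\le\frac{d+1}{4\pi d}.$$
The table shows that $\bar m<M_d$. Its last line uses $W_{14}=429\pi/4096$.

| $d$ | $\bar m(\bar m-1)$ | $M_d(M_d-1)$ |
|---|---|---|
| $2,\dots,9$ | $<0.12$ | $>0.13$ |
| $10,\dots,13$ | $<0.088$ | $>0.089$ |
| $14$ | $<0.0825$ | $>0.0827$ |

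**Third step: $d\ge15$.** By (4), it suffices to show that $m_d>d/(d-1)+2^{-d}$. Take $h=0.17/\sqrt d$. The integral in $F(h)$ is at least $h(1-dh^2/6)$, so
$$m_d\ge\Big(1+\frac{0.169}{W_d\sqrt d}\Big)e^{-0.0578}.$$
By Wallis' inequality this exceeds $1.07$, which settles $d\ge16$. For $d=15$ we have $W_{15}=2048/6435$, and the bound exceeds $1.073>15/14+2^{-15}$. ∎

The next lemma treats a whole block of sample sizes at once, a standard device for strong laws (see [10]). This removes the factor two between the two modes of convergence in [1].

**Lemma 4.** *Assume H1. Let $T_N\subset S$ be covered by $N^{\beta+o(1)}$ balls of radius $\tau_N$. Let $\mathcal G_N$ be the set of configurations in $S$ with $x\in T_N$ and $\rho\le A_0\tau_N$. Suppose that for some $I>0$, each $g\in\mathcal G_N$ admits $s_1,s_2\ge1$ with*
$$s_1s_2=e^I,\qquad\int(\varphi-1)\,d\mu\le o(\tau_N^d)\quad\text{uniformly in } g.$$
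*If $\kappa I>\beta$, there are $\varepsilon,\eta>0$ such that the following event has probability $O(N^{-\eta})$: for some $n\in[N,(1+\varepsilon)N]$ and some $k\ge\kappa\ln N$, the $n$-sample has a $k$-missing edge which, with one of its witnesses, forms a configuration of $\mathcal G_N$.*

*Proof.* Take a grid of mesh $\varepsilon\tau_N$ and classify configurations by the cubes containing $x$, $y$ and $c$. For fixed $\varepsilon$ there are at most $N^{\beta+o(1)}$ classes.

Fix a representative of a class, together with its $s_1,s_2$. Decrease the radius of $B_c$ by $3\sqrt d\,\varepsilon\tau_N$ and increase those of $B_x,B_y$ by the same amount. Call the resulting balls $B_c^-,B_x^+,B_y^+$. If the event occurs within this class, then
$$\prod_{i\le N}\mathbf 1_{X_i\notin B_c^-}\prod_{i\le(1+\varepsilon)N}s_1^{\mathbf 1_{B_x^+}(X_i)}s_2^{\mathbf 1_{B_y^+}(X_i)}\ \ge\ N^{\kappa I}.$$
By independence, for large $N$ the left side has mean at most
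$$\exp\Big(N\int(\varphi-1)\,d\mu+C\varepsilon N\tau_N^d\Big)\le N^{2C\varepsilon},$$
where $C$ does not depend on $\varepsilon\le1$. Apply Markov's inequality, sum over the classes, and take $\varepsilon$ small. ∎

**Corollary 1.** *Theorem 1(i) holds. Under H2, $\limsup K_n/\ln n\le\kappa_d$ almost surely.*

*Proof.* By (1) and the Borel–Cantelli lemma along a geometric sequence of values of $N$, it is enough to check the hypothesis of Lemma 4.

For (i), take $T_N=S$, $\beta=1$, $s_1=1/(1-p)$ and $s_2=1$. Since $B_x\cup B_c\subset\mathcal B(x,2\rho)$,
$$(1-p)\int(\varphi-1)\,d\mu\le p\,\mu(\mathcal B(x,2\rho))-\mu(B_c).$$
The right side is at most $0$ for the first value of $p$. It is at most $o(\tau_N^d)$ for the second value when $f$ is continuous.

Now assume H2. If $\operatorname{dist}(x,\partial S)>5A_0\tau_N$, let $H=\mathbb R^d$. Otherwise, as $\partial S$ is $C^1$, there is an open half-space $H$ that contains $S\cap\mathcal B(x,5A_0\tau_N)$ and differs from $S$ in this ball by a volume $o(\tau_N^d)$. In both cases, uniformly for bounded $s_1,s_2$,
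$$\int(\varphi-1)\,d\mu=f(x)\int_H(\varphi-1)+o(\tau_N^d).$$
Also, decreasing $s_1$ or $s_2$ preserves the constraint $\int_H(\varphi-1)\le0$. So Lemma 4 applies with $(\beta,I)=((d-1)/d,J_d)$ to
$$T_N=\{x\in S:\operatorname{dist}(x,\partial S)\le\tau_N\ln^2N\},\tag{5}$$
and with $(\beta,I)=(1,I_d)$ to its complement in $S$. ∎

**Lemma 5.** (End of the proof of the second point) *Under H2, $\liminf K_n/\ln n\ge\kappa_d$ almost surely.*

*Proof.* Let $H=\mathbb R^d$ and $\beta=1$, or let $H=\{z_d>0\}$ and $\beta=(d-1)/d$. Fix $g$ in $H$ and $\kappa>0$ with $\kappa I(H,g)<\beta$. We show that almost surely $K_n>\lfloor\kappa\ln n\rfloor$ for large $n$.

Let $s_1,s_2$ attain $I(H,g)$, so that $\int_H(\varphi-1)=0$. The derivatives of this integral with respect to $\ln s_1$ and $\ln s_2$ are $M_x=\int_{B_x\cap H}\varphi$ and $M_y=\int_{B_y\cap H}\varphi$. If $M_x>M_y$ then $s_1=1$, since otherwise moving part of $\ln s_1$ to $\ln s_2$ would make the constraint slack. The symmetric statement also holds. With $M=\min(M_x,M_y)>0$, we obtain
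$$\int_H(\varphi\ln\varphi-\varphi+1)=M_x\ln s_1+M_y\ln s_2=M\,I(H,g).\tag{6}$$

Work with a Poisson process of intensity $n\mu$ and put $T=\kappa\ln n/M$. Choose $n^{\beta-o(1)}$ sites at mutual distances at least $\tau_n\ln n$. In the first case take them in a fixed closed ball interior to $S$, and in the second case on $\partial S$.

At a site $o$, use coordinates with origin $o$ and unit of length $(T/(nf(o)))^{1/d}$. In the second case, let the last axis be the inner normal. The intensity becomes $T\nu_n$, where $\nu_n\to V|_H$ in total variation on bounded sets. Each compact subset of $H$ eventually lies in $S$. Both facts hold uniformly over the sites.

Fix a small $\varepsilon>0$. Increase the radius of $B_c$ by $\varepsilon$ and decrease those of $B_x,B_y$ by $\varepsilon$, obtaining $B_c^+,B_x^-,B_y^-$. Choose $\varepsilon'>0$ so small that any $x'\in\mathcal B(x,\varepsilon')$ and $y'\in\mathcal B(y,\varepsilon')$ satisfy $B_{x'}\supset B_x^-$ and $B_{y'}\supset B_y^-$, and lie on the boundary of a ball contained in $B_c^+$ and centered within $\varepsilon$ of $c$.

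Call the site successful if both of the following hold:

- $B_c^+$ contains exactly two points, one in $\mathcal B(x,\varepsilon')$ and one in $\mathcal B(y,\varepsilon')$.
- Each of the three cells into which $B_x^-$ and $B_y^-$ divide $(B_x^-\cup B_y^-)\setminus B_c^+$ contains exactly $\lceil T\int_{E\cap H}\varphi\rceil$ points, where $E$ is the corresponding cell for $\varepsilon=0$.

At a successful site, the two points span an edge with a witness centered in $S$. Both of their balls contain at least $TM=\kappa\ln n$ other points, so the edge is $\lfloor\kappa\ln n\rfloor$-missing.

By Stirling's formula and (6), a site is successful with probability at least $n^{-\kappa I(H,g)-\eta(\varepsilon)-o(1)}$, where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. The sites are independent. For small $\varepsilon$, they all fail with probability at most $\exp(-n^{1/C})$. This remains summable after multiplication by $C\sqrt n$. ∎

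For the third point we first study a Poisson process of unit intensity on $\mathbb R^d$. Let $\lambda_k$ be the intensity of the midpoints of its $k$-missing Delaunay edges.

The centers of the witnesses of an edge $xy$ form a Voronoi facet. Choose a unit vector $\omega\perp y-x$, depending measurably on the line spanned by $y-x$. Almost surely, $\langle c,\omega\rangle$ is maximized over the facet at a single vertex $c$. We call the corresponding witness *canonical*. Counting cells through one extreme vertex is classical for random mosaics [13]; see [5] for a related use of extreme Voronoi vertices.

A $k$-missing edge is *regular* if its canonical witness satisfies
$$|bt-k|\le k^{3/5},\qquad|\xi|\le k^{-2/5}.\tag{7}$$

**Lemma 6.** *As $k\to\infty$, $\lambda_k\sim C_dk^{d/2-1}s^{-2k}$. The $k$-missing edges that are not regular have intensity $o(\lambda_k)$.*

*Proof.* **First step: an integral formula.** The sphere of the canonical witness passes through $d-1$ further points $z_i=c+\rho\zeta_i$, with $\zeta_i\in\mathbb S^{d-1}$. Let $\Pi$ be the orthogonal projection on $(y-x)^\perp$. The outer normals of the facet at $c$ are
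$$a_i=\Pi(z_i-m)/\rho=\Pi\zeta_i+\xi/\varrho.$$
The vertex $c$ is the maximizer exactly when $\omega$ lies in their positive hull.

The component of $dz_i$ along $\zeta_i$ is $\langle a_i,dc\rangle$. So, for fixed $x$ and $y$,
$$dz_1\cdots dz_{d-1}=\rho^{(d-1)^2}|\det(a_i)|\,dc\,d\zeta,\qquad dc=(L/2)^{d-1}d\xi.$$
The Mecke formula [13] now gives
$$\lambda_k=\frac{(2^d\theta_d)^{1-d}}2\int_0^\infty t^{d-1}\int_{\mathbb R^{d-1}}\int P_{t,\xi,\zeta}\ \psi_\xi(d\zeta)\,d\xi\,dt,\tag{8}$$
where
$$\psi_\xi(d\zeta)=\frac{\varrho^{(d-1)^2}}{(d-1)!}\,|\det(a_i)|\,\mathbf 1_{\omega\in\operatorname{pos}(a_i)}\,d\zeta.$$
Here $P_{t,\xi,\zeta}$ is the probability that $B_c$ is empty and that $xy$ is $k$-missing once $x$, $y$ and the $z_i$ are added to the process.

We compute the mass of $\psi_0$. For almost every $\zeta$, exactly one of the $2^{d-1}$ sign changes of the $\zeta_i$ satisfies the indicator. Without the indicator, the integral is the volume of the zonoid $\int[0,\Pi\zeta]\,d\zeta$, by the determinant formula for that volume [13]. This zonoid is a $(d-1)$-ball of radius $\int\langle\zeta,\omega\rangle_+d\zeta=\theta_{d-1}$. Hence $\psi_0$ has mass $2^{1-d}\theta_{d-1}^d$, and the mass of $\psi_\xi$ tends to this value as $\xi\to0$.

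Let $N_x,N_y$ count the Poisson points in $B_x,B_y$, and let $k'=k-d+1$. Then
$$P_{t,\xi,\zeta}\le G(t,\xi):=P(B_c\text{ empty},\ N_x\ge k',\ N_y\ge k').$$
Equality holds when all the $z_i$ lie in $B_x\cap B_y$. As $\xi\to0$, this fails only on a set of $\psi_\xi$-mass $o(1)$.

**Second step: outside the window (7).** Markov's inequality gives $G\le\sigma^{-2k'}e^{t\Lambda_\xi(\sigma)}$. Take $\sigma=se^{\pm1/\sqrt k}$, for which $\Lambda_0(\sigma)=\pm2b/\sqrt k+O(1/k)$. Using (2) and the better of the two signs,
$$G(t,\xi)\le Cs^{-2k}\exp\big(-|bt-k|/\sqrt k-t(\varrho^d-1)/C\big).$$
The mass of $\psi_\xi$ is at most $C\varrho^{(d-1)^2}$. Since $\varrho^d-1\ge\max(|\xi|^2,|\xi|^d)$,
$$t^{d-1}\int\varrho^{(d-1)^2}e^{-t(\varrho^d-1)/C}d\xi\le C(1+t^{d-1}).$$
The complement of (7) therefore contributes $O(s^{-2k}k^Ce^{-k^{1/10}})$ to (8).

**Third step: inside the window.** Let $\tilde P$ be the law of a Poisson process of intensity $\varphi$, with $s_1=s_2=s$. The change of measure formula gives
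$$G(t,\xi)=s^{-2k'}e^{t\Lambda_\xi(s)}\sum_{i,j\ge0}s^{-i-j}\,\tilde P(N_x=k'+i,\ N_y=k'+j).\tag{9}$$

Under $\tilde P$ we have $(N_x,N_y)=(Y_1+Y_3,Y_2+Y_3)$, where the $Y_i$ are independent Poisson variables. Their means are $tus$, $tus$ and $tws^2$, up to factors $1+O(|\xi|^2)$. The characteristic function of the pair has modulus at most $e^{-t|\cdot|^2/C}$ on $[-\pi,\pi]^2$. By Fourier inversion, each probability in (9) equals the Gaussian density with the same mean and covariance, up to a uniform error $O(k^{-3/2})$.

Integrated over $t$ in the window, this error is $o(k^{-1/2})$. The factors $1+O(|\xi|^2)$ move the means by $O(k^{1/5})=o(\sqrt k)$. So, for fixed $i,j$ and uniformly in $\xi$, with $b'=b+ws^2$,
$$\int\tilde P(N_x=k'+i,N_y=k'+j)\,dt\sim\int\frac{e^{-(k-bt)^2/(tb')}}{2\pi t\sqrt{us\,b'}}\,dt\sim\frac1{\sqrt{4\pi us\,b\,k}}.$$
These integrals are $O(k^{-1/2})$ uniformly in $i,j$. We may therefore sum over $i$ and $j$, which gives a factor $s^2/(s-1)^2$.

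In the window, $t^{d-1}\sim(k/b)^{d-1}$. By (3), $t\Lambda_\xi(s)=-kds^2|\xi|^2/(2^{d+1}b)+o(1)$. Integrating over $\xi$, we obtain
$$\lambda_k\sim\frac{(2^d\theta_d)^{1-d}}2\cdot\frac{\theta_{d-1}^d}{2^{d-1}}\cdot\Big(\frac kb\Big)^{d-1}\cdot\frac{s^{2d-2k}}{(s-1)^2\sqrt{4\pi us\,b\,k}}\cdot\Big(\frac{2^{d+1}\pi b}{ds^2k}\Big)^{(d-1)/2}.$$
The right side equals $C_dk^{d/2-1}s^{-2k}$. ∎

A large empty ball is crossed by several Delaunay edges. We must check that, typically, only one of them is missing.

**Lemma 7.** *Let $k\to\infty$ and let $Q$ be a Borel set with $\lambda_kV(Q)\to0$. The probability that $Q$ contains the midpoint of a regular edge is $(1+o(1))\lambda_kV(Q)$, uniformly in $Q$.*

*Proof.* Whether an edge is regular depends only on the points within distance $D k^{1/d}$ of its midpoint, for some constant $D$. Call a regular edge *isolated* if no other regular midpoint lies within $2Dk^{1/d}$ of its own. By independence, the expected number of ordered pairs of isolated edges with midpoints in $Q$ is at most $(\lambda_kV(Q))^2$. By Bonferroni's inequality and Lemma 6, it suffices to show that the regular edges that are not isolated have intensity $o(\lambda_k)$.

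We use (8) on the window (7), where $\rho^d\asymp k$. Call two points $z,z'$ *opposite* if $|z+z'-2c|\le3\rho k^{-2/5}$. We discard two cases.

- Some pair among $x,y,z_1,\dots,z_{d-1}$ other than $\{x,y\}$ is opposite. These $\zeta$ have $\psi_\xi$-mass $o(1)$.
- Some $Y_i$ is not within a factor two of its $\tilde P$-mean. By the change of measure used in (9), this contributes $O(s^{-2k}e^{-k/C})$.

Now condition on $B_c$ being empty and on $Y_1,Y_2,Y_3$. The Poisson points are then independent and uniform in each of the three cells, and form a unit Poisson process outside $B_x\cup B_y\cup B_c$. Their first two factorial moment densities are bounded by $C$. A set $E$ disjoint from $B_c$ is empty with probability at most $e^{-V(E)/C}$.

Apply a union bound over centers and radii in a grid of mesh $1/k$. It shows that, with conditional probability $1-o(1)$, every empty ball $B'$ of radius at most $2\rho$ centered within $C\rho$ of $c$ satisfies
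$$V(B'\setminus B_c)\le k^{1/10}.\tag{10}$$

Assume this, and let $x'y'$ be another regular edge with midpoint within $2Dk^{1/d}$ of $m$. Its canonical witness $B'=\mathcal B(c',\rho')$ has $\rho'\sim\rho$. For unit vectors $\zeta$, write
$$q(\zeta)=|c'+\rho'\zeta-c|^2-\rho^2=q_0+\langle v,\zeta\rangle,\qquad v=2\rho'(c'-c).$$
Since $x',y'\notin B_c$, the function $q$ is nonnegative at two unit vectors whose sum has norm at most $2k^{-2/5}\le1/2$. Thus $q_0\ge-|v|/4$.

Define $h\ge0$ by $h(2\rho+h)=\max q=q_0+|v|$. On the cap $\langle v,\zeta\rangle\ge|v|/2$ we have $q\ge\frac15\max q$. The corresponding points of $\partial B'$ are therefore at distance at least $h/5$ from $B_c$, and
$$V(B'\setminus B_c)\ge\min(h,\rho)\rho^{d-1}/C.$$
By (10), $h\le C\rho k^{-9/10}$. Also $\frac34|v|\le\max q$, so $|c-c'|\le Ch$.

Consequently $x'$ and $y'$ are opposite, and both lie in the shell $\rho\le|z-c|\le\rho(1+Ck^{-9/10})$, whose volume is $O(k^{1/10})$. Because the first case above was discarded, at least one of them is a Poisson point. The expected number of such opposite pairs in the shell is $O(k^{2/10}k^{-2(d-1)/5})=o(1)$. ∎

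**Lemma 8.** (Third point) *Theorem 1(iii) holds.*

*Proof.* The probability $P(K_n\le k)$ is monotone in $k$, and the ratio of consecutive terms of $k^{d/2-1}s^{-2k}$ tends to $s^{-2}\in(0,1)$. It therefore suffices to prove that $P(K_n\le k)\to e^{-\ell}$ along any sequence with $n\lambda_k\to\ell\in(0,\infty)$. Along such a sequence, $k\sim\ln n/I_d$.

Let $\mathcal F(Q)$ be the event that some $k$-missing edge has its midpoint in $Q$ and a witness of radius at most $A_0\tau_n$. It depends only on the points within $3A_0\tau_n$ of $Q$. In a grid of mesh $\tau_n\ln n$, keep the cubes whose $3A_0\tau_n$-neighborhood lies in $S$. Their union $S_n$ satisfies $\mu(S_n)\to1$.

Since $d\le14$, Lemma 3 provides $\kappa<1/I_d$ with $\kappa J_d>(d-1)/d$. By (1) and Lemma 4 applied to the layer (5),
$$P(K_n>k)=P(\mathcal F(S_n))+o(1).$$

First replace the sample by a Poisson process of intensity $n'\mu$, where $n'=n\pm n^{2/3}$. On the neighborhood of a kept cube, $f$ is constant up to a factor $1+O(n^{-\eta})$ for some $\eta>0$. This neighborhood contains at most $\ln^{d+2}n$ points, except with probability $o(n^{-3})$. On that event, the likelihood ratio with respect to the corresponding homogeneous process is $1+o(1)$, uniformly.

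Take $A_0$ large enough that, after scaling, the canonical witnesses of regular edges have radius at most $A_0\tau_n$. Lemma 7 gives a lower bound, and the first moment an upper bound, so that for every Borel subset $Q$ of a kept cube,
$$P(\mathcal F(Q))=(1+o(1))\,n\lambda_k\,\mu(Q)+o(n^{-3}).$$
Remove from each cube the points within $4A_0\tau_n$ of its boundary. The removed parts have total mass $o(1)$, so they contribute probability $o(1)$. The events attached to the remaining parts are independent. Hence $P(\mathcal F(S_n))\to1-e^{-\ell}$ for both values of $n'$.

Finally, realize the two Poisson processes as initial segments of $X_1,X_2,\dots$. With probability $1-o(1)$ their sizes satisfy $N_-\le n\le N_+\le N_-+3n^{2/3}$. Adding points can destroy $\mathcal F(S_n)$ only if one of them falls in a chosen witness. For $3n^{2/3}$ added points this has probability $O(n^{2/3}\tau_n^d)=o(1)$. So, up to $o(1)$, the probability for the $n$-sample lies between the two Poisson probabilities. ∎

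## 3 Rate of the support estimator

In this section $D_k(X)$ also denotes the union of its simplices, and $\Delta$ is the symmetric difference.

**Theorem 2.** *Assume H1 and H3. Let $k=k_n=o(n)$. Suppose that $\liminf k_n/\ln n$ is strictly larger than the constant of Theorem 1(i), or than $\kappa_d$ if $f$ is continuous on $S$. Then there is a constant $C$ such that, almost surely for large $n$,*
$$V(D_k(X)\,\Delta\,S)\le C\Big(n^{-1/d}k^{-(d-1)/d}+(k/n)^{\gamma/d}\Big).$$
*If moreover $k=O(n^{(\gamma-1)/(d+\gamma-1)})$, then almost surely for large $n$,*
$$C^{-1}n^{-1/d}k^{-(d-1)/d}\le V(D_k(X)\,\Delta\,S)\le Cn^{-1/d}k^{-(d-1)/d}.$$

For logarithmic $k$ above the threshold, the error is thus smaller than the bound of [1] by exactly a factor of order $\ln n$. For $k\asymp n^{(\gamma-1)/(d+\gamma-1)}$, it has the much smaller order $n^{-\gamma/(d+\gamma-1)}$, which is the minimax order of [8, 9].

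We turn to the proof. By H3 there is $\Gamma\ge1$ such that, at every $o\in\partial S$ with inner unit normal $\nu$,
$$\{z:\langle z-o,\nu\rangle\ge\Gamma|z-o|^\gamma\}\subset S\subset\{z:\langle z-o,\nu\rangle\ge-\Gamma|z-o|^\gamma\}.\tag{11}$$
We call $\langle z-o,\nu\rangle$ the height of $z$, and write $\delta(z)=\operatorname{dist}(z,\partial S)$.

Take $r$ and $R$ from Lemma 1. For $h\le1$, the set $\{\delta\le h\}$ has volume at most $Ch$, and its part in any ball of radius $2r$ has volume at most $Cr^{d-1}h$.

By Lemma 1 and Theorem 1, the following hold almost surely for large $n$, and we assume them:

- $D_S(X)\subset D_k(X)$.
- Every $k$-missing edge is longer than $r$, and every edge of $D_k(X)$ is shorter than $R$.
- No ball of radius $R$ centered in $S$ is empty.

We use the method of unavoidable families, as in [3]. The additional ingredient is that our empty ball has a long chord ending in $S$, which forces a wide intersection with $S$.

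Let $z\in S$ with $\delta=\delta(z)\in[8\Gamma R^\gamma,R]$. Choose, measurably in $z$, orthonormal coordinates with origin at a nearest boundary point and $\nu=e_d$. Then $z=\delta e_d$. Put $\delta'=\delta r/R$, so that $\delta'\le r$ and $\delta'\asymp\delta$. For a small constant $\varepsilon$, the *boxes* of $z$ are the $2^d$ sets
$$z+\Big(\prod_{i<d}\pm[\varepsilon r,2\varepsilon r]\Big)\times U,\qquad U=[\varepsilon r,2\varepsilon r]\ \text{ or }\ U=[-2\varepsilon\delta',-\varepsilon\delta'].$$
They lie in $\mathcal B(z,r)$ at height at least $\delta/2\ge\Gamma(2R)^\gamma$, hence in $S$ by (11). Each has $\mu$-measure at least $\delta r^{d-1}/C$.

**Lemma 9.** *If $\varepsilon$ is small enough, every $z\in S\setminus D_k(X)$ has $\delta(z)\le R$. If also $\delta(z)\ge8\Gamma R^\gamma$, one of its boxes is empty.*

*Proof.* The point $z$ lies in the closure of an empty ball $\mathcal B(c,\rho)$ of one of two kinds.

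- If $z$ is outside the convex hull of $X$, we may take $\rho$ as large as we like.
- Otherwise we take the circumscribed ball of a Delaunay $d$-simplex containing $z$. This simplex has a $k$-missing edge, so it has a vertex $x$ with $\ell:=|x-z|\ge r/2$. Also $\rho\ge r/2$.

Suppose that $\delta(z)>R$. If $\rho>R$, the ball contains an empty ball of radius $R$ centered within $R$ of $z$, hence in $S$. If $\rho\le R$, then $c\in S$, and the simplex belongs to $D_S(X)\subset D_k(X)$. Both are impossible.

Now let $8\Gamma R^\gamma\le\delta\le R$, and let $T=c_d+\rho\ge\delta$ be the height of the top of the ball. We claim that
$$\rho T\ge2\eta r^2\tag{12}$$
for a constant $\eta\in(0,3/16]$. In the first case it suffices to take $\rho$ large.

In the second case, note that every point $z'$ of the closed ball is within $\sqrt{2\rho(T-z'_d)}$ of the top. Since $|x|\le\ell+R\le C\ell$, (11) gives $x_d\ge-C\ell^\gamma$. Therefore $\ell^2\le8\rho(T+C\ell^\gamma)$. As $T\ge r^\gamma$ and $2\ell\ge r$, both $T$ and $\ell^\gamma$ are at most $T(2\ell/r)^2$. This proves (12).

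Write $c-z=h=(h',h_d)$, so that $|h|\le\rho$. Let $r'=r$ if $h_d\ge0$, and $r'=\delta'$ otherwise. We show that
$$\Theta:=(\rho^2-|h|^2)+r|h'|+r'|h_d|\ge r^2/C,$$
with $C$ independent of $\varepsilon$. This is clear if $\rho^2-h_d^2=(\rho^2-|h|^2)+|h'|^2$ is at least $\eta r^2$. Otherwise $|h_d|\ge\rho/2$, which settles the case $h_d\ge0$. If $h_d<0$, then
$$\rho(T-\delta)=\rho(\rho+h_d)\le\rho^2-h_d^2<\eta r^2.$$
By (12), $\rho\delta\ge\eta r^2$, so $\delta'|h_d|\ge r^2/C$.

Take the box whose signs agree with those of the coordinates of $h$. For $z+v$ in this box,
$$\rho^2-|z+v-c|^2=\rho^2-|h|^2+2\langle v,h\rangle-|v|^2\ge\varepsilon\Theta-4d\varepsilon^2r^2.$$
This is positive for small $\varepsilon$, so the box lies in the empty ball. ∎

**Lemma 10.** *Almost surely for large $n$, $V(D_k(X)\,\Delta\,S)\le C\big(R^\gamma+1/(nr^{d-1})\big)$.*

*Proof.* Let $z\in D_k(X)\setminus S$, and let $o$ be a nearest boundary point. The vertices of a simplex containing $z$ lie within $2R$ of $o$. By (11) their heights are at least $-\Gamma(2R)^\gamma$, so $\delta(z)\le\Gamma(2R)^\gamma$.

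By Lemma 9, it remains to bound the volume of the set $Z$ of points $z\in S$ that have $8\Gamma R^\gamma\le\delta(z)\le R$ and an empty box. We have
$$P(z\in Z)\le q(z):=2^de^{-n\delta(z)r^{d-1}/C},\qquad\int_{\{\delta\le R\}} q\le\frac C{nr^{d-1}}.$$

Let $Z_1$ be the part of $Z$ where $\delta\le C'\ln n/(nr^{d-1})$. For $C'$ large, $E\,V(Z\setminus Z_1)=O(n^{-4})$. Hence $V(Z\setminus Z_1)\le n^{-2}$ almost surely for large $n$.

Points $z_i$ at mutual distances greater than $2r$ have disjoint boxes. They all belong to $Z$ with probability at most $\prod q(z_i)$, because a set $E$ is empty with probability at most $e^{-n\mu(E)}$. For arbitrary points it follows that
$$P(z_1,\dots,z_j\in Z)\le\prod_{i\le j}\big(q(z_i)+\mathbf 1\{|z_i-z_l|\le2r\text{ for some }l<i\}\big).$$
Integrating successively over $z_j,\dots,z_1$ gives
$$E\,V(Z_1)^j\le\Big(\frac C{nr^{d-1}}+\frac{Cj\ln n}n\Big)^j.$$
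Take $j=\lceil2\ln n\rceil$. By Markov's inequality and the Borel–Cantelli lemma, $V(Z_1)$ is eventually at most $e$ times the bracket. Finally $\ln^2n/n$ is negligible, since $R^\gamma+1/(nr^{d-1})\ge n^{-\gamma/(d+\gamma-1)}/C$. ∎

**Lemma 11.** *If $k=O(n^{(\gamma-1)/(d+\gamma-1)})$, then almost surely for large $n$, $V(S\setminus D_k(X))\ge1/(CnR^{d-1})$.*

*Proof.* Put $h=1/(nR^{d-1})$. Then $R^\gamma\le Ch$ and $h=o(R)$. Choose $N\ge R^{1-d}/C$ boundary points $o_j$ at mutual distances greater than $4R$.

Measuring heights at $o_j$, let $E_j$ be the part of $S\cap\mathcal B(o_j,2R)$ of height at most $\Gamma R^\gamma+h$. By (11), $\mu(E_j)\le C/n$. Let $E_j'$ be the part of $\mathcal B(o_j,R)$ of height between $\Gamma R^\gamma$ and $\Gamma R^\gamma+h$. It lies in $S$ and has volume at least $1/(Cn)$.

A simplex of $D_k(X)$ meeting $E'_j$ has its lowest vertex in $E_j$. So $E_j'\subset S\setminus D_k(X)$ whenever $E_j$ is empty.

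For a Poisson process of intensity $n\mu$, the sets $E_j$ are empty independently, each with probability at least $1/C$. So a fixed positive fraction of them is empty, except with probability $e^{-N/C}$. Since $N$ grows at least as a power of $n$, this remains summable after multiplication by $C\sqrt n$. ∎

Theorem 2 follows from Lemmas 10 and 11, since $r\asymp R\asymp(k/n)^{1/d}$.

## 4 Conclusion and open questions

Under H2, the number of neighbors needed to retain $D_S(X)$ is $(\kappa_d+o(1))\ln n$. For Hölder densities and $d\le14$, Theorem 1(iii) lets one choose $k$ from $n$ and $d$ alone so that the asymptotic failure probability is below any prescribed level. Under H1 and H3, the volume error keeps decreasing far beyond this threshold.

Three questions remain open here. For $d\ge15$ we obtain only the first order of $K_n$, and a limit law would require a finer study of the minimizers defining $J_d$. For supports with corners we have only the upper bound (i). Finally, the inclusion $D_S(X)\subset D_k(X)$ does not by itself make $D_k(X)$ homeomorphic to $S$, and we make no claim on that point.
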